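# Posterior distributions in nonparametric regression adapt to an unknown symmetric error density

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonparametric regression when the symmetric error density is unknown and receives a normal mixture prior, such as a Dirichlet mixture with an inverse gamma prior on the kernel variance. Under a local entropy condition on the regression prior, we show that the posterior of the regression function contracts at the rate available when the error density is known. The true error density needs to be in the Kullback-Leibler support of its prior, but no rate of approximation, prior mass rate or sieve is required for it. For rates faster than $n^{-1/4}$, the posterior also has the same large deviations as the posterior that knows the error density. For log-concave regression priors, the two posteriors concentrate at the same distance from the truth, including the constant.

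**Keywords** Adaptive estimation · Posterior contraction · Dirichlet mixture · Fisher information · Heat equation · Symmetric density

## 1 Introduction

This paper asks what a Bayesian loses, in estimating a regression function, by not knowing the distribution of the errors. For symmetric errors and normal mixture priors, we prove that nothing is lost in the rate of contraction, however slowly the error density itself is learned. In the usual smoothness range, nothing is lost in the constant either.

Choi (2009) studied posterior consistency in nonparametric regression with symmetric non-Gaussian errors whose density is known up to scale. In his final section he proposed treating that density as a second nonparametric unknown. There is a natural benchmark for this problem. Stein (1956), Stone (1975) and Bickel (1982) showed that location and slope parameters can be estimated as well under an unknown symmetric error law as under a known one, and Linton and Xiao (2007) constructed a kernel regression estimator with this property. Posterior distributions need not share it, and may even be inconsistent (Diaconis and Freedman 1986).

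Consistency under a prior on the error density was established by Amewou-Atisso et al. (2003) for linear regression and by Pati and Dunson (2014) for nonparametric regression. The general theory of Ghosal et al. (2000) treats the two unknowns jointly, and so yields the slower of their two rates. The closest results that go further concern linear models. Chae, Kim and Kleijn (2019) proved a Bernstein-von Mises theorem in fixed dimension. Chae, Lin and Dunson (2019) treated sparse regression when the true density is a compactly mixed normal density, which can be learned at a nearly parametric rate. Lee et al. (2021) allowed Hölder densities with exponentially light tails, but their contraction rate for the coefficients (Corollary 3.4) includes the rate for estimating the density.

Our approach avoids estimating the density at any rate. Integrating over the kernel variance makes the marginal likelihood of the residuals essentially superharmonic. This forces its gradient to approach the true score, even at residuals that are selected after seeing the data. Superharmonic marginal densities were used for shrinkage by Stein (1981). We also draw on the relation between entropy and Fisher information under Gaussian smoothing (Barron 1986), and on information bounds for selection bias (Russo and Zou 2016).

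Section 2 sets up the model, and Sect. 3 states the results. Section 4 contains the proofs. Concrete priors are treated in Sect. 5, and Sect. 6 discusses what remains open.

## 2 Problem description

### 2.1 Regression with symmetric errors

We observe $D_n=\{(X_i,Y_i)\}_{i=1}^n$, where

$$Y_i=\eta_0(X_i)+\varepsilon_i .$$

The covariates are i.i.d. from a distribution $Q$ on an arbitrary space. The errors are independent of them and i.i.d. with density $f_0$. We write $P_0$ and $\mathrm E$ for the true probability and expectation, $\|\cdot\|$ for the $L^2(Q)$ norm, and $|\cdot|$ for the Euclidean norm.

**Assumption E** The density $f_0$ is positive and symmetric. Its logarithm is locally absolutely continuous, with an almost everywhere continuous derivative $\psi_0$. There are a constant $c_0$ and a function $L\ge1$ such that

$$|\psi_0(y+a)|\le L(y)+c_0|a|\quad\text{for all }y,a,\qquad \mathrm E e^{cL(\varepsilon_1)}<\infty\quad\text{for all }c.$$

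The Laplace, logistic, Student and Cauchy densities satisfy this with constant $L$. Normal densities and their finite symmetric mixtures satisfy it with $L(y)=C(1+|y|)$. Let $I=\mathrm E\psi_0(\varepsilon_1)^2$ be the Fisher information.

### 2.2 The posterior and its benchmark

We put independent priors $\Pi_\eta$ and $\Pi_f$ on the regression function and the error density. The first is a Borel measure on a separable Banach space of bounded measurable functions with the supremum norm. For $r\in\mathbb R^n$, set

$$m(r)=\int\prod_{i=1}^nf(r_i)\,d\Pi_f(f),\qquad F(r)=\prod_{i=1}^nf_0(r_i).$$

We identify $\eta$ with $h=\eta-\eta_0$, and write $\varepsilon-h$ for the vector with entries $\varepsilon_i-h(X_i)$. The marginal posterior and the *oracle posterior*, which knows $f_0$, are

$$d\Pi(h\mid D_n)\propto m(\varepsilon-h)\,d\Pi_\eta(h),\qquad d\Pi^0(h\mid D_n)\propto F(\varepsilon-h)\,d\Pi_\eta(h).$$

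## 3 Main results

Let $\phi_v$ be the $N(0,v)$ density, and let KL denote Kullback-Leibler divergence.

**Assumption P.1** Under $\Pi_f$, $f=\phi_v*G$, where $G$ is a random symmetric distribution and $v$ is independent of $G$. The density $\pi$ of $v$ is such that $e^{\lambda v}\pi(v)$ is nondecreasing on $(0,\infty)$ for some $\lambda>0$. For every $\delta>0$, $\Pi_f\{\mathrm{KL}(f_0,f)<\delta\}>0$.

The law of $G$ is otherwise arbitrary. Every inverse gamma density is an admissible $\pi$.

**Assumption P.2** We have $\|\eta_0\|_\infty\le M$, and $\|\eta\|_\infty\le M$ almost surely under $\Pi_\eta$. For a sequence $\tau_n\to0$ with $n\tau_n^2\to\infty$,

$$\Pi_\eta(\|\eta-\eta_0\|\le\tau_n)\ge e^{-Cn\tau_n^2}.$$

Let $N(a,H)$ be the least number of closed supremum norm balls of radius $a$ that cover $H$. Fix $\gamma\in(0,1)$, and put $\omega(x)=x^{-\gamma}$ for $x\le1$ and $\omega(x)=x^{-2}(1+\log x)^{-3}$ for $x>1$.

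**Assumption P.3** For each $K\in[n\tau_n^2,n]$ there is a Borel set $\Theta_{n,K}\subset\{\|\eta\|_\infty\le M\}$ with $\Pi_\eta(\Theta_{n,K}^c)\le Ce^{-cK}$. For $\rho\ge\sqrt{K/n}$, the class $H(K,\rho)=\{\eta-\eta_0:\eta\in\Theta_{n,K},\ \|\eta-\eta_0\|\le\rho\}$ satisfies

$$\log N\big(x\rho,\,H(K,\rho)\cup\{0\}\big)\le CK\omega(x),\qquad x>0. \tag{1}$$

The uniform bound in P.2 is also imposed by Choi (2009) for random covariates. Condition (1) is a local entropy bound, and its part with $x>1$ limits the number of spiky functions. Neither P.2 nor P.3 involves the errors.

**Theorem 1** *Under Assumptions E and P.1–P.3, there is a constant $L_0$ such that*

$$\Pi(\|\eta-\eta_0\|>L_0\tau_n\mid D_n)\to0\quad\text{in }P_0\text{-probability}.$$

The next result compares the two posteriors on the exponential scale $n\tau_n^2$ at which they concentrate.

**Theorem 2** *Suppose in addition that $n\tau_n^4\to0$. Let $B_n$ be any nonrandom Borel sets, and let $\delta,D>0$. With $P_0$-probability tending to one,*

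$$\Pi(B_n\mid D_n)\le e^{\delta n\tau_n^2}\,\Pi^0(B_n\mid D_n)+e^{-Dn\tau_n^2},$$

*and the same inequality holds with $\Pi$ and $\Pi^0$ interchanged.*

**Corollary 1** *In Theorem 2, suppose that $\Pi_\eta$ is log-concave and the sets $\Theta_{n,K}$ are convex. Let $\hat\rho_n$ be a median of $\|\eta-\eta_0\|$ under the oracle posterior. For every $\delta>0$,*

$$\Pi\big(\big|\,\|\eta-\eta_0\|-\hat\rho_n\big|>\delta\tau_n\ \big|\ D_n\big)\to0\quad\text{in }P_0\text{-probability}.$$

For $\beta$-Hölder functions on $[0,1]^d$, Sect. 5 gives a prior, not depending on $\beta$, for which Theorem 1 holds with $\tau_n\asymp(\log^4n/n)^{\beta/(2\beta+d)}$. For $\beta>d$ it also gives a prior for which all three results hold with $\hat\rho_n\asymp\tau_n\asymp n^{-\beta/(2\beta+d)}$.

## 4 The proofs of main results

Positive constants $c,C$ may change from line to line. We repeatedly use the entropy inequality

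$$\int V\,d\tilde P\le \mathrm{KL}(\tilde P,P)+\log\int e^V dP. \tag{2}$$

In particular, if $\mathrm{KL}(\tilde P,P)=o(n)$, then events of $P$-probability $O(e^{-cn})$ have $\tilde P$-probability $o(1)$.

### 4.1 Proof of Theorem 1

The obstacle to the usual testing argument is that $\log(F/m)(\varepsilon)$ is only known to be at most $o(n)$, which may far exceed $n\tau_n^2$. At each radius $\rho$ we shall factor $m=\tilde m\,e^{-u}$. Here $\tilde m$ is a subprobability density with $\log(F/\tilde m)(\varepsilon)\le o(n\rho^2)$, and $u(\varepsilon-h)$ is nearly constant in $h$. The second factor nearly cancels from the posterior, and tests can be applied to the first.

#### 4.1.1 Smoothing by the heat kernel

Let $Z$ be a standard normal vector of the appropriate dimension, and let $T_sg(r)=\mathrm Eg(r+\sqrt sZ)$. Define the even functions

$$f_s=T_sf_0,\qquad \kappa_s=T_s\log f_s,\qquad \xi_s=\log f_0-\kappa_s .$$

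For $|a|\le4M$, Assumption E gives

$$e^{-CL(y)}\le \frac{f_0(y+a)}{f_0(y)}\le e^{CL(y)},\qquad |f_0'(y+a)|\le e^{CL(y)}f_0(y). \tag{3}$$

If $\chi$ is even and locally absolutely continuous with $|\chi'|\le CL$, then $\int\chi'f_0=0$. Hence

$$\mathrm E\{\chi(\varepsilon_1-a)-\chi(\varepsilon_1)\}=-\int_0^a\!\!\int\chi'(y)\{f_0(y+b)-f_0(y)\}\,dy\,db. \tag{4}$$

By (3) and (4), the variable $l_a=\log\{f_0(\varepsilon_1-a)/f_0(\varepsilon_1)\}$ satisfies

$$|\mathrm El_a|+\mathrm El_a^2\le Ca^2,\qquad \mathrm Ee^{2l_a}\le1+Ca^2,\qquad \mathrm El_a=-Ia^2/2+o(a^2)\ \ (a\to0). \tag{5}$$

**Lemma 1** *The following hold for small $s$.*

(a) *$|\kappa_s'(y+a)|\le C(L(y)+|a|)$ and $-C\sqrt sL^2\le\xi_s\le C\sqrt sL$.*

(b) *At each continuity point $y$ of $\psi_0$, $\kappa_s'(y+a)\to\psi_0(y)$ as $(s,a)\to0$, and $\xi_s(y)=o(\sqrt s)$.*

(c) *$\mathrm E\xi_s(\varepsilon_1)\le sI/2$.*

(d) *For fixed $\theta>0$, uniformly in $\|h\|_\infty\le2M$ as $s\to0$,*

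$$\log \mathrm E\exp\{\theta\xi_s(\varepsilon_1-h(X_1))\}\le\theta sI/2+o(s+\|h\|^2).$$

*Proof* (a) Put $L'=L(y)+c_0|a|$ and $w=f_0(y+a+\sqrt sZ)/f_0(y+a)$. Then $|\log w|\le\sqrt sL'|Z|+c_0sZ^2/2$, and

$$(\log f_s)'(y+a)=\mathrm E\{w\,\psi_0(y+a+\sqrt sZ)\}/\mathrm Ew .$$

By Jensen's inequality, $\mathrm E(wZ^2)/\mathrm Ew\le4\log\{\mathrm E(we^{Z^2/4})/\mathrm Ew\}\le C(1+sL'^2)$. Thus $|(\log f_s)'(y+a)|\le CL'$, and applying $T_s$ gives the first bound. The bounds on $\xi_s$ follow from $T_{2s}\log f_0\le\kappa_s\le\log f_{2s}$ and the bound on $\log w$.

(b) Dominated convergence in the last display gives the first limit. It also shows that both $(\log f_s-\log f_0)(y)/\sqrt s$ and $(\kappa_s-\log f_s)(y)/\sqrt s$ tend to $\psi_0(y)\mathrm EZ=0$.

(c) Given $\varepsilon_1+\sqrt sZ=y$, the law of $Z$ has density $f_0(y-\sqrt sz)/f_s(y)$ relative to $N(0,1)$. Its divergence from $N(0,1)$ has mean $\mathrm E\xi_s(\varepsilon_1)$, and its relative Fisher information has mean $sI$. The Gaussian logarithmic Sobolev inequality (Gross 1975) bounds the divergence by half the information.

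(d) By (a), (b), (3) and (4), $\mathrm E\xi_s(\varepsilon_1-h(X_1))=\mathrm E\xi_s(\varepsilon_1)+o(\|h\|^2)$. Also $\int\xi_s^2e^{\theta\xi_s^++CL}f_0=o(s)$ by dominated convergence. Now use (3) and $e^x\le1+x+x^2e^{x^+}$. □

For the marginal likelihood, define

$$m_s=T_sm,\qquad U_s=\nabla\log m_s,\qquad \ell_s=T_s\log m_s,$$

$$u_s(r)=\sum_{i}\kappa_s(r_i)-\ell_s(r),\qquad \tilde m_s=me^{u_s}.$$

The function $m_s$ is a Gaussian convolution of a probability measure. Therefore $\log m_s$ and its derivatives grow at most polynomially, locally uniformly in $s>0$, which justifies the calculus below. Both $u_s$ and $\tilde m_s$ are invariant under permutations and sign changes of the coordinates.

**Lemma 2** *We have $\int\tilde m_s\le1$. Moreover,*

$$\log m-\ell_t\ge-2\lambda t+\tfrac12\int_{t'}^tT_s|U_s|^2\,ds\qquad(0<t'<t), \tag{6}$$

$$T_s|U_s|^2(r)\le2\lambda-s^{-1/2}\,\mathrm E\langle Z,U_s(r+\sqrt sZ)\rangle. \tag{7}$$

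*Proof* Jensen's inequality gives $\int\tilde m_s\le\int m\,T_s(T_sF/m_s)=\int T_sF=1$.

Applying $T_b$ to $m$ replaces $v$ by $v+b$. Since $\pi(v-b)\le e^{\lambda b}\pi(v)$ for $v>b$,

$$T_bm\le e^{\lambda b}m. \tag{8}$$

Consequently $\Delta m_s=2\partial_sm_s\le2\lambda m_s$. By Jensen's inequality and (8), $\ell_{t'}\le\log m+2\lambda t'$. Also,

$$\partial_s\ell_s=T_s\big(\Delta m_s/m_s-\tfrac12|U_s|^2\big)\le2\lambda-\tfrac12T_s|U_s|^2 .$$

This proves (6). Finally, $|U_s|^2=\Delta m_s/m_s-\operatorname{div}U_s$, and Gaussian integration by parts gives (7). □

By the Cauchy-Schwarz inequality, (7) implies $T_s|U_s|^2\le4\lambda+n/s$ everywhere. No moments of the errors are therefore needed to integrate this function.

#### 4.1.2 The score of the marginal likelihood

**Lemma 3** *Let $p_k,q_k$ be positive smooth densities on $\mathbb R$, with $p_k\to f_0$ weakly. Suppose that $\int q_k\{(\log q_k)'\}^2$ and $\int q_k\{(\log p_k)'\}^2$ are bounded. For every $\psi\in C_c^\infty$,*

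$$\int q_k\,\psi\,\{(\log p_k)'-\psi_0\}\to0 .$$

*Proof* The sequence $\sqrt{q_k}$ is bounded in $H^1(\mathbb R)$. Passing to a subsequence, we may assume that $q_k\to q$ locally uniformly.

Let $J$ be a compact interval in $\{q>0\}$. Then $(\log p_k)'$ is bounded in $L^2(J)$, and $\int_Jp_k\to\int_Jf_0>0$. Hence $\log p_k$ is relatively compact in $C(J)$, and weak convergence identifies its only limit point as $\log f_0$. It follows that $(\log p_k)'\to\psi_0$ weakly in $L^2(J)$.

Finitely many such intervals cover $\{q\ge\delta\}\cap\operatorname{supp}\psi$, so the integral over this set tends to zero. By the Cauchy-Schwarz inequality, the remaining integral is eventually at most $C\sqrt\delta$ in absolute value. □

By P.1, there are $v_j>0$ such that $\mathcal N_j=\{\mathrm{KL}(f_0,f)<1/j,\ v\ge v_j\}$ has positive prior mass. Put

$$k_j(y)=\int\log^+\frac{f_0(y)}{f(y)}\,d\Pi_f(f\mid\mathcal N_j),\qquad \varpi_j(y)=\sup_{s,|a|\le1/j}\{\kappa_s'(y+a)-\psi_0(y)\}^2 .$$

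Both have $f_0$-means tending to zero, by Pinsker's inequality and Lemma 1, respectively.

A diagonal argument gives events $\Omega_n$ with $P_0(\Omega_n)\to1$ on which $n^{-1}\sum_ig(\varepsilon_i)\to\int gf_0$ uniformly, for each $g$ in any given countable subset of $L^1(f_0)$. We include the functions $k_j$, $\varpi_j$ and $e^{jL}$ for all large $j$, and a convergence determining family of bounded Lipschitz functions. We also include $(\psi-\psi_0)^2$ for a sequence of $\psi\in C_c^\infty$ tending to $\psi_0$ in $L^2(f_0)$. Jensen's inequality on $\mathcal N_j$ then gives

$$\log(F/m)(\varepsilon)\le o(n)\quad\text{uniformly on }\Omega_n. \tag{9}$$

Call a joint law $\tilde P$ of $(X,\varepsilon,h)$ an *$(x,\rho)$-selection* if $\tilde P(\Omega_n)=1$ and $\mathrm{KL}(\tilde P,P_0\otimes\nu)\le x$ for some probability measure $\nu$ on $\{\|h\|_\infty\le2M,\ \|h\|\le\rho\}$. For example, we may condition on an event $\mathcal A\subset\Omega_n$ and choose $h$ from $N$ candidates by looking at the data. This gives $x=\log\{N/P_0(\mathcal A)\}$.

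**Lemma 4** *Let $s\to0$ and $\rho\to0$ as $n\to\infty$. Let $\tilde P$ be an $(x,\rho)$-selection, and put $z=x/(ns)$ and $r=\varepsilon-h$. Then*

$$\tilde{\mathrm E}|\nabla u_s(r)|^2\le n\{Cz+o(1)\}. \tag{10}$$

*If $z$ is bounded, then also*

$$\tilde{\mathrm E}\,T_s|U_s|^2(r)\ge n\{I-o(1)\}. \tag{11}$$

Since the sequences are arbitrary, the $o(1)$ terms are uniform over selections and over $s,\rho$ below any given null sequence. The same remark applies to Lemmas 5 and 6.

*Proof* Take $Z$ independent of $(X,\varepsilon,h)$, and put $W=r+\sqrt sZ$ and $U=U_s(W)$. Under $\tilde P$, the vector $W$ has a positive smooth density with score $S=-s^{-1/2}\tilde{\mathrm E}(Z\mid W)$.

(1) *An upper bound.* Let $\mathcal G$ be generated by $X$, $h$ and $\varepsilon+\sqrt sZ$. Under $P_0\otimes\nu$, the conditional law of $Z$ given $\mathcal G$ has density $F(\varepsilon)/T_sF(\varepsilon+\sqrt sZ)$ relative to the standard normal law $\mathsf N$. The chain rule for divergences, followed by (2) and Lemma 1(d), gives

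$$\tilde{\mathrm E}\,\mathrm{KL}\big(\tilde P(Z\in\cdot\mid\mathcal G),\mathsf N\big)\le x+\tilde{\mathrm E}\sum_i\xi_s(\varepsilon_i)\le2x+ns\{I/2+o(1)\}.$$

By (2), the squared mean of any law is at most twice its divergence from $\mathsf N$. As $W$ is $\mathcal G$-measurable, this bounds $\tilde{\mathrm E}|S|^2$. By (7), $\tilde{\mathrm E}|U|^2\le2\lambda+\tilde{\mathrm E}\langle S,U\rangle$, and hence

$$\tilde{\mathrm E}|U|^2\le\tilde{\mathrm E}|S|^2+4\lambda\le n\{I+4z+o(1)\}. \tag{12}$$

Since $\nabla\ell_s=T_sU_s$ and $|\kappa_s'(r_i)|\le CL(\varepsilon_i)$, this proves (10) when $z\ge1$.

From now on let $z$ be bounded, so that $x=o(n)$. By (2), $\tilde{\mathrm E}\sum_ih(X_i)^2\le4M^2x+2n\rho^2$. Therefore

$$\tilde{\mathrm E}|r-\varepsilon|^2+\tilde{\mathrm E}|W-\varepsilon|^2=o(n), \tag{13}$$

and the empirical distribution of the $W_i$ tends weakly to $f_0$ in $\tilde P$-probability.

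(2) *Predictive densities.* Put $d_i=\int\prod_{l\ne i}T_sf(W_l)\,d\Pi_f$. Let $p_i$ be the mean of $T_sf$ under the probability measure proportional to this integrand. Then $U_i=(\log p_i)'(W_i)$. Following Schwartz (1965), we show that $p_i\to f_0$ weakly in probability, uniformly in $i$.

For $f\in\mathcal N_j$ and $b>0$, a comparison of Gaussian kernels gives

$$T_{s+b}f(w)\ge\{1+(s+b)/v_j\}^{-1/2}e^{-(w-y)^2/(2b)}f(y).$$

Apply (8) in dimension $n-1$, and then Jensen's inequality. With $F_i=\prod_{l\ne i}f_0(\varepsilon_l)$, we obtain

$$\log\frac{d_i}{F_i}\ge\log\Pi_f(\mathcal N_j)-\lambda b-\frac{n(s+b)}{2v_j}-\frac{|W-\varepsilon|^2}{2b}-\sum_lk_j(\varepsilon_l).$$

Choose $j$ large and then $b$ small. For any $\delta>0$, it follows that $d_i\ge e^{-\delta n}F_i$ with $\tilde P$-probability tending to one.

Next fix a bounded Lipschitz $g$ and $\zeta>0$. Let $d_i'$ be the part of $d_i$ contributed by those $f$ with $|\int g\,(T_sf-f_0)|>2\zeta$. Let $\mathcal C_i$ be the event that the average of $g(W_l)$, $l\ne i$, is within $\zeta$ of $\int gf_0$, so that $\tilde P(\mathcal C_i)\to1$.

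Under $P_0\otimes\nu$, given $(X,h,Z)$, the vector $W$ is a translate of $\varepsilon$. The mean of $1_{\mathcal C_i}d_i'/F_i$ is thus the Lebesgue integral of $1_{\mathcal C_i}d_i'$. This is $O(e^{-2cn})$ by Hoeffding's inequality under each $T_sf$. Markov's inequality and (2) now give $d_i'\le e^{-cn}F_i$ with $\tilde P$-probability tending to one. Taking $\delta<c$ yields $d_i'/d_i\to0$, as required.

(3) *Identification of the score.* Choose $i$ uniformly at random, and let $q_i$ be the conditional density of $W_i$ given the other coordinates. The two information integrals of Lemma 3 for $(p_i,q_i)$ have means $\tilde{\mathrm E}|S|^2/n$ and $\tilde{\mathrm E}|U|^2/n$, so they are tight. By Step (2) and Lemma 3, $\int q_i\psi\{(\log p_i)'-\psi_0\}\to0$ in probability. This variable is bounded in $L^2$, so its mean tends to zero. Since $\psi\psi_0$ is bounded and almost everywhere continuous,

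$$n^{-1}\tilde{\mathrm E}\sum_iU_i\psi(W_i)\to\int\psi\psi_0f_0,\qquad n^{-1}\tilde{\mathrm E}\sum_i\psi(W_i)^2\to\int\psi^2f_0 .$$

Using $U_i^2\ge2U_i\psi(W_i)-\psi(W_i)^2$ and letting $\psi\to\psi_0$ proves (11). With (12), the same limits give

$$n^{-1}\tilde{\mathrm E}\sum_i\{U_i-\psi(W_i)\}^2\le4z+\int(\psi-\psi_0)^2f_0+o(1).$$

Replace $\psi(W_i)$ by $\psi(\varepsilon_i)$ using (13), let $\psi\to\psi_0$, and average over $Z$. This yields

$$\tilde{\mathrm E}\sum_i\{\partial_i\ell_s(r)-\psi_0(\varepsilon_i)\}^2\le n\{Cz+o(1)\}.$$

It remains to show that $\tilde{\mathrm E}\sum_i\{\kappa_s'(r_i)-\psi_0(\varepsilon_i)\}^2=o(n)$. The indices with $|h(X_i)|\le1/j$ contribute at most $\sum_i\varpi_j(\varepsilon_i)$. By (13), the expected number of other indices is $o(n)$. They contribute $o(n)$ by the Cauchy-Schwarz inequality and $\sum_iL(\varepsilon_i)^4=O(n)$. Letting $j\to\infty$ completes the proof. □

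#### 4.1.3 The two factors

In the next two lemmas, $\rho\to0$, $K=n\rho^2\to\infty$ and $t=A\rho^2$, where $A\ge1$ is fixed. Put $R_t=\log(\tilde m_t/F)$.

**Lemma 5** *Let $\nu$ be a nonrandom probability measure on $\{\|h\|_\infty\le2M,\ \|h\|\le\rho\}$, and let $\nu'$ be a data-dependent one. For fixed $\zeta,C_1>0$ and large $n$,*

$$P_0\Big(\Omega_n,\ \mathrm{KL}(\nu',\nu)\le C_1K,\ \int R_t(\varepsilon-h)\,d\nu'(h)<-\zeta K\Big)\le e^{-K}.$$

*Proof* Otherwise, condition on this event and draw $h$ from $\nu'$. This is an $(x,\rho)$-selection with $x=(C_1+1)K$. With $r=\varepsilon-h$,

$$R_t(r)=\log m(r)-\ell_t(r)-\sum_i\xi_t(r_i).$$

Use (6) with $t'=\delta t$, apply (11), and let $\delta\to0$. This gives $\tilde{\mathrm E}(\log m-\ell_t)(r)\ge ntI/2-o(K)$. By (2) and Lemma 1(d),

$$\tilde{\mathrm E}\sum_i\xi_t(r_i)\le ntI/2+x/\theta+o(K)$$

for every fixed $\theta$. Hence $\tilde{\mathrm E}R_t(r)\ge-o(K)$, a contradiction. □

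**Lemma 6** *Let $0\in H\subset\{\|h\|_\infty\le2M,\ \|h\|\le\rho\}$, and suppose that $\log N(x\rho,H)\le CK\omega(x)$ for all $x>0$. For each $\zeta>0$ there is $A$ such that, for large $n$,*

$$P_0\Big(\Omega_n,\ \sup_{h\in H}|u_t(\varepsilon-h)-u_t(\varepsilon)|>\zeta K\Big)\le1/K.$$

*Proof* (1) *A chain.* Let $b=\sup_H\|h\|_\infty$, which we may assume positive. Since $N(b/3,H)\ge2$, the entropy bound gives

$$b\le C\rho\sqrt{K/\log K}. \tag{14}$$

For $j\in\mathbb Z$, put $a_j=2^{-j}\rho$ and $N_j=N(a_j,H)$. Assign to each $h$ a center $g$ of a minimal $a_j$-cover, with $\|g-h\|_\infty\le a_j$, and set $h^{(j)}=\operatorname{sgn}(g)(|g|-2a_j)^+$. This function lies between $0$ and $h$, is within $3a_j$ of $h$, and vanishes where $|h|\le a_j$. The increments $w_j=h^{(j)}-h^{(j-1)}$ therefore satisfy

$$h=\sum_{j:\,a_j<b}w_j,\qquad \|w_j\|_\infty\le6a_j,\qquad \sum_j|w_j|\le12|h|.$$

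There are at most $N_j^2$ links $(h^{(j-1)},h^{(j)})$ at level $j$.

(2) *One link.* Fix a link and $\theta\in[0,1]$. Put $w=w_j$, $g=h^{(j-1)}+\theta w$ and $r=\varepsilon-g$. The derivative of $u_t(r)$ in $\theta$ is $-\sum_iw(X_i)\partial_iu_t(r)$.

Condition on $|r_1|,\dots,|r_n|$. The numbers $\operatorname{sgn}(r_i)\partial_iu_t(r)$ are then fixed, by sign invariance. The variables $w(X_i)\operatorname{sgn}(r_i)$ are independent and bounded by $6a_j$, and their means have absolute values

$$\frac{\big|\int w\{f_0(r_i+g)-f_0(r_i-g)\}\,dQ\big|}{\int\{f_0(r_i+g)+f_0(r_i-g)\}\,dQ}\le e^{CL(\varepsilon_i)}\int|wg|\,dQ ,$$

by (3). Thus, on $\Omega_n$,

$$|\partial_\theta u_t(r)|\le C|\nabla u_t(r)|\Big(a_j|V|+\sqrt n\int|wg|\,dQ\Big), \tag{15}$$

where $V$ is the conditionally centered sum divided by $6a_j|\nabla u_t(r)|$, with $0/0=0$. Hoeffding's inequality gives $P_0(|V|>y)\le2e^{-y^2/2}$.

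(3) *Summation.* Condition on any event $\mathcal A\subset\Omega_n$ with $P_0(\mathcal A)\ge1/K$, and keep $\theta$ fixed. The maximum of $V^2$ over the links of level $j$ has conditional mean at most $Cx_j$, where $x_j=\log(2KN_j^2)$. Write $\sigma^2=A^{-1}+o(1)$.

By (14), there are $O(\log K)$ levels with $j\le0$ and $a_j<b$, and together they have at most $e^{CK}$ links. Apply (10) to the link that maximizes $|\nabla u_t(r)|$ among all of them. The squared maximum has conditional mean at most $Cn\sigma^2$. For these levels,

$$\sum_ja_j\sqrt{x_j}\le2b\sqrt{\log2K}+C\rho\sqrt K\sum_{i\ge0}(1+i)^{-3/2}\le C\rho\sqrt K,$$

and $\sum_j\int|w_jg|\,dQ\le12\rho^2$ along every chain. By the Cauchy-Schwarz inequality, the supremum over $h$ of their total contribution in (15) has mean at most $C\sigma K$.

For $j\ge1$ we have $x_j\le CK2^{j\gamma}$. By (10), the squared maximal gradient at level $j$ has mean at most $Cn\sigma^22^{j\gamma}$. Since $\int|w_jg|\,dQ\le6a_j\rho$, this level contributes at most $C\sigma K2^{-j(1-\gamma)}$.

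Sum over $j$, integrate over $\theta$, and use the continuity of $u_t$. The supremum in the lemma has conditional mean at most $C\sigma K$ given $\mathcal A$. For large $A$ and $n$ this is less than $\zeta K$, so the event in the lemma cannot have probability $1/K$ or more. □

#### 4.1.4 Tests against all symmetric errors

**Lemma 7** *There are $\alpha,c_1>0$, depending only on $f_0$ and $M$, with the following property. Let $K=n\rho^2$, let $H\subset\{\|h\|_\infty\le2M,\ \rho/2\le\|h\|\le\rho\}$, and suppose that $\log N(\alpha\rho,H)\le c_1K$. Then there is an event $\Phi$ such that*

$$P_0(\Phi^c)\le2e^{-c_1K},\qquad \mathrm E\{1_\Phi\,\mu(\varepsilon-h)/F(\varepsilon)\}\le e^{-c_1K}$$

*for every $h\in H$ and every subprobability density $\mu$ on $\mathbb R^n$ that is even in each coordinate.*

*Proof* For $|a|\le2M$, we have $a\,\mathrm E\tanh(a-\varepsilon_1)\ge16c'a^2$ for some $c'>0$. Take a $2\alpha\rho$-net inside $H$ of size at most $e^{c_1K}$. Let $\Phi$ be the event that every $g$ in the net satisfies

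$$\sum_ig(X_i)\tanh\{g(X_i)-\varepsilon_i\}\ge2c'K,\qquad \sum_ig(X_i)^2\le2K.$$

The summands are bounded, and the variances of both sums are $O(K)$. Bernstein's inequality gives the bound on $P_0(\Phi^c)$ when $c_1$ is small.

We may assume that $\mu$ has mass one. The second quantity is then the probability of $\Phi$ when $\varepsilon=r+h$, with $r\sim\mu$ independent of the covariates. On $\Phi$, the net point $g$ nearest to $h$ satisfies

$$-\sum_ig(X_i)\tanh r_i\ge2c'K-2\alpha\rho\sqrt{2nK}\ge c'K$$

if $\alpha=c'/3$. Given the covariates and all $|r_i|$, the left side is a Rademacher sum with variance at most $2K$. The probability is therefore at most $e^{-c'^2K/4}$. □

#### 4.1.5 Completion of the proof

Choose $\vartheta\in(0,1)$ with $16M^2\vartheta\le1$ and $C\vartheta\omega(\alpha)\le c_1$, where $C$ is the constant in (1). For $L_0\ge\vartheta^{-1/2}$, put

$$\rho_k=2^kL_0\tau_n,\qquad K_k=n\rho_k^2,\qquad H_k=H(\vartheta K_k,\rho_k),\qquad 0\le k\le k_*,$$

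where $k_*$ is the first index with $\rho_k\ge2M$. We prove a statement stronger than Theorem 1. For each $D>0$, if $L_0$ is large, then with probability tending to one

$$\Pi(H_0^c\mid D_n)+\Pi^0(H_0^c\mid D_n)\le e^{-Dn\tau_n^2}. \tag{16}$$

We start from the identity

$$\frac{m(\varepsilon-h)}{m(\varepsilon)}=\frac{\tilde m_t(\varepsilon-h)}{F(\varepsilon)}\exp\{u_t(\varepsilon)-u_t(\varepsilon-h)-R_t(\varepsilon)\}. \tag{17}$$

(1) *The numerator.* Let $\bar\rho_n\to0$ so slowly that the bound in (9) is $o(n\bar\rho_n^2)$. Fix $\zeta>0$ and take $A$ from Lemma 6. Set $\mu_k=\tilde m_{A\rho_k^2}$ if $\rho_k\le\bar\rho_n$, and $\mu_k=m$ otherwise. Then

$$\frac{m(\varepsilon-h)}{m(\varepsilon)}\le e^{2\zeta K_k}\frac{\mu_k(\varepsilon-h)}{F(\varepsilon)}\qquad\text{for all }k\text{ and }h\in H_k .$$

For $\rho_k>\bar\rho_n$ this follows from (9). For $\rho_k\le\bar\rho_n$ it follows from (17), Lemma 6, and Lemma 5 with $\nu=\nu'$ the point mass at zero. The exceptional probability is at most $P_0(\Omega_n^c)+\sum_k2/K_k\to0$.

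If $h\in H_k\setminus H_{k-1}$, then either $\|h\|>\rho_k/2$ or $\eta\notin\Theta_{n,\vartheta K_{k-1}}$. Apply Lemma 7 to the first set, with acceptance event $\Phi_k$, and P.3 to the second. This gives

$$\mathrm E\Big[1_{\Phi_k}\int_{H_k\setminus H_{k-1}}\frac{\mu_k(\varepsilon-h)}{F(\varepsilon)}\,d\Pi_\eta\Big]\le Ce^{-3c_2K_k},$$

where $c_2>0$ depends on neither $\zeta$ nor $L_0$. By Markov's inequality, with probability tending to one these integrals are at most $e^{-2c_2K_k}$ for all $k\ge1$.

The complement of $H_{k_*}$ has prior mass $O(e^{-cn})$. By (9) and Markov's inequality, its contribution is exponentially small in $n$. Taking $\zeta=c_2/2$, we obtain, with probability tending to one,

$$\int_{H_0^c}\frac{m(\varepsilon-h)}{m(\varepsilon)}\,d\Pi_\eta\le e^{-c_2L_0^2n\tau_n^2}. \tag{18}$$

(2) *The denominator.* Let $\rho=L_1\tau_n$ and $K=n\rho^2$. By P.2 and P.3, we can fix $L_1$, independently of $L_0$, so that $\Pi_\eta\{H(K,\rho)\}\ge e^{-K}$ for large $n$. Let $\nu$ be the prior conditioned on this set. By (17) and Jensen's inequality,

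$$\log\int\frac{m(\varepsilon-h)}{m(\varepsilon)}d\nu\ge\int\log\frac{F(\varepsilon-h)}{F(\varepsilon)}d\nu+\int R_t(\varepsilon-h)\,d\nu-R_t(\varepsilon)-\sup_{H(K,\rho)}|u_t(\varepsilon-h)-u_t(\varepsilon)|.$$

With probability tending to one, each of the four terms is at least $-CK$. This follows, in order, from (5) with Chebyshev's inequality, from Lemma 5, from $\mathrm Ee^{R_t(\varepsilon)}\le1$, and from Lemma 6.

Together with (18), this bounds $\Pi(H_0^c\mid D_n)$ as required when $L_0$ is large. For $\Pi^0$, the same argument applies with $m=\mu_k=F$ and $u_t=R_t=0$. This proves (16) and Theorem 1. □

### 4.2 Proof of Theorem 2

Fix $L_0$ as in (16), and write $H=H_0$, $\rho=\rho_0$ and $K=K_0$. By (14) and $n\tau_n^4\to0$, we have $b=\sup_H\|h\|_\infty\to0$.

**Lemma 8** *Let $(X_i,c_i,q_i)$ be independent triples, with $X_i\sim Q$ and $c_i$ independent of $X_i$. Let $q_i$ be a $c_i$-Lipschitz function on $[-b,b]$ with $q_i(0)=0$. If $\sum_i\mathrm Ec_i^2e^{c_i}\le n\sigma^2$, then for $y\ge1$, with probability at least $1-e^{-yK}$,*

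$$\sup_{g\in H}\Big|\sum_i\{q_i(g(X_i))-\mathrm Eq_i(g(X_i))\}\Big|\le CyK(\sigma+b+\rho).$$

*Proof* By Bernstein's inequality, the increment of the process between two functions with difference $w$ exceeds $C(\sigma\|w\|\sqrt{nx}+\|w\|_\infty x)$ with probability at most $2e^{-x}$. Use the chain of Lemma 6, going from $0$ to $g^{(0)}$ in one step, and take $x=CyK2^{j\gamma}$ at level $j\ge0$. The first step has $\|w\|\le\rho$ and $\|w\|_\infty\le b$, and later steps have $\|w\|_\infty\le6\cdot2^{-j}\rho$. A union bound and summation over $j$ finish the proof. □

For a nonrandom probability measure $\nu$ on $H$, which may depend on $n$, put

$$\mathcal Z^0=\int\frac{F(\varepsilon-h)}{F(\varepsilon)}d\nu,\qquad \tilde{\mathcal Z}=\int\frac{\tilde m_t(\varepsilon-h)}{F(\varepsilon)}d\nu .$$

We claim that, for $t=A\rho^2$ with any fixed $A$,

$$\log\tilde{\mathcal Z}=\log\mathcal Z^0+o_P(K). \tag{19}$$

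(1) *The lower bound.* By Lemma 8 with $c_i=CL(\varepsilon_i)$, and by (5), there is $C_1$ such that, with probability tending to one,

$$\sup_{g\in H}\big|\log\{F(\varepsilon-g)/F(\varepsilon)\}\big|\le C_1K. \tag{20}$$

On this event, the oracle posterior $\nu'$ arising from the prior $\nu$ has $\mathrm{KL}(\nu',\nu)\le2C_1K$. Jensen's inequality and Lemma 5 give

$$\log(\tilde{\mathcal Z}/\mathcal Z^0)\ge\int R_t(\varepsilon-h)\,d\nu'\ge-o_P(K).$$

(2) *A quadratic approximation.* Fix $\zeta\in(0,1)$ and a large constant $y$. For odd $\psi\in C_c^\infty$ and $e\in\mathbb R^n$, define

$$\mathcal L(g,e)=-\sum_ig(X_i)\psi(e_i)-\frac{nI}2\|g\|^2,\qquad \Lambda(e)=\log\int\exp\{\mathcal L(g,e)\}\,d\nu(g).$$

Apply Lemma 8 to $q_i(a)=\log\{f_0(\varepsilon_i-a)/f_0(\varepsilon_i)\}+a\psi(\varepsilon_i)$, with $c_i=\sup_{|a|\le b}|\psi_0(\varepsilon_i+a)-\psi(\varepsilon_i)|$. By Assumption E and $b\to0$, we can make $\sigma$ arbitrarily small for large $n$ by taking $\psi$ to be a smoothed truncation of $\psi_0$. With (5), this yields a fixed $\psi$ such that, with probability at least $1-e^{-yK}$,

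$$\sup_{g\in H}\Big|\log\frac{F(\varepsilon-g)}{F(\varepsilon)}-\mathcal L(g,\varepsilon)\Big|\le\zeta K. \tag{21}$$

(3) *A coupling.* We match residuals by their signed ranks, a device from the theory of rank statistics (Hájek 1961). Draw independently the covariates, $h\sim\nu$, and $r$ from the normalized density $\tilde m_t$. Draw a further independent sample of size $n$ from $f_0$. Arrange its absolute values in the same order as the $|r_i|$, give them the signs of the $r_i$, and call the result $r'$.

The signed ranks of $r$ are uniformly distributed. Hence $r'$ has density $F$ and is independent of $(X,h)$. Put $e=r+h$ and $e'=r'+h$.

Let $\mathcal T$ be the set of vectors whose empirical distribution function is uniformly within $\zeta'$ of the distribution function of $f_0$. Let $c_i=C_\psi\min(1,|r_i-r_i'|)$, where $C_\psi$ is chosen so that $c_i$ bounds the increments of both $\psi$ and $\psi'$ over the distance $|r_i-r_i'|$.

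By the Dvoretzky-Kiefer-Wolfowitz inequality, $r'\in\mathcal T$ except with probability $2\exp(-2n\zeta'^2)$. Recall that $b\to0$ and that the quantile function of $|\varepsilon_1|$ is continuous. Given $\sigma>0$, we may therefore fix $\zeta'$ so that, for large $n$, the conditions $e,r'\in\mathcal T$ imply

$$\sum_ic_i^2\exp(c_i)\le n\sigma^2. \tag{22}$$

Condition on $h$ and on all $|r_i|,|r_i'|$, and suppose that (22) holds. The covariates and the signs remain independent. Consider

$$q_i(a)=a\{\psi(r_i+h(X_i))-\psi(r_i'+h(X_i))\}.$$

Since $\psi$ is odd, the average of $\psi(\pm|r_i|+a)$ over the sign is $\frac12\int_{-a}^a\psi'(|r_i|+w)\,dw$. Thus

$$\Big|\sum_i\mathrm Eq_i(g(X_i))\Big|\le\sum_ic_i\int|gh|\,dQ\le\sigma K.$$

Apply Lemma 8 with $\sigma$ small. Since $K=o(n)$, we conclude that

$$\Pr\big(e\in\mathcal T,\ |\Lambda(e)-\Lambda(e')|>\zeta K\big)\le2\exp(-yK). \tag{23}$$

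(4) *The upper bound.* Relative to the true law of $(X,\varepsilon)$, the pair $(X,e')$ has density $\mathcal Z^0$, and $(X,e)$ has density at least $\tilde{\mathcal Z}$. By (5), $\mathrm E(\mathcal Z^0)^2\le e^{CK}$. Use (23), then (21) and the Cauchy-Schwarz inequality. For every real $z$,

$$\begin{aligned}
\mathrm E\big[\tilde{\mathcal Z}\,1\{\varepsilon\in\mathcal T,\ \Lambda(\varepsilon)\le z\}\big]
&\le \mathrm E\big[\mathcal Z^0\,1\{\Lambda(\varepsilon)\le z+\zeta K\}\big]+2e^{-yK}\\
&\le e^{z+2\zeta K}+3e^{(C-y)K/2}.
\end{aligned}$$

Neither $C$ nor $C_1$ depends on $y$. We may thus take $y$ so large that the right side is at most $2e^{z+2\zeta K}$ for all $z\ge-(C_1+2)K$.

With probability tending to one, $\varepsilon\in\mathcal T$ and, by (20) and (21), $|\Lambda(\varepsilon)|\le(C_1+1)K$. Apply Markov's inequality for the finitely many multiples $z$ of $\zeta K$ with $|z|\le(C_1+2)K$. With probability tending to one,

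$$\log\tilde{\mathcal Z}\le\Lambda(\varepsilon)+4\zeta K\le\log\mathcal Z^0+5\zeta K .$$

This proves (19).

(5) *Conclusion.* Given $\zeta$, choose $A$ by Lemma 6. By (19), with probability tending to one,

$$\Big|\log\int m(\varepsilon-h)\,d\nu+u_t(\varepsilon)-\log\int F(\varepsilon-h)\,d\nu\Big|\le2\zeta K .$$

If $\Pi_\eta(B_n\cap H)=0$, the theorem follows from (16). Otherwise, apply the last display with $\nu=\Pi_\eta(\cdot\mid B_n\cap H)$ and with $\nu=\Pi_\eta(\cdot\mid H)$. The term $u_t(\varepsilon)$ cancels. The two posterior probabilities of $B_n$ conditional on $H$ therefore agree up to a factor $e^{4\zeta K}$. Since $K=L_0^2n\tau_n^2$ and $\zeta$ is arbitrary, (16) completes the proof. □

### 4.3 Proof of Corollary 1

Let $\Pi^\psi$ be the probability measure proportional to $\exp\{\mathcal L(h,\varepsilon)\}\,d\Pi_\eta(h)$ on the convex set $H$. A log-concave measure satisfies the Prékopa-Leindler inequality (see Borell 1974): if nonnegative functions obey $g_3((h+h')/2)^2\ge g_1(h)g_2(h')$, then $(\int g_3)^2\ge\int g_1\int g_2$. The value of $\mathcal L$ at the midpoint of $h$ and $h'$ exceeds the average of its two values by $nI\|h-h'\|^2/8$. As in Maurey (1991), it follows that

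$$\Pi^\psi(B)\,\Pi^\psi(B')\le e^{-nIa^2/4}$$

for sets $B,B'$ at $L^2(Q)$ distance at least $a$.

By (21), the density of $\Pi^0(\cdot\mid H,D_n)$ relative to $\Pi^\psi$ lies between $e^{-2\zeta K}$ and $e^{2\zeta K}$. Take $B$ to be $\{\|h\|\le\hat\rho_n\}$ or $\{\|h\|\ge\hat\rho_n\}$, take $\zeta$ small, and use (16). With probability tending to one, $\hat\rho_n\le L_0\tau_n$ and

$$\Pi^0\big(\big|\,\|h\|-\hat\rho_n\big|\ge\delta\tau_n/2\ \big|\ D_n\big)\le e^{-cn\tau_n^2}.$$

Now apply Theorem 2 to the finitely many nonrandom sets $\{\|h\|\le j\delta\tau_n/2\}$ and $\{\|h\|\ge j\delta\tau_n/2\}$, for integers $0\le j\le2L_0/\delta+2$. □

## 5 Supplementary results

### 5.1 Priors for the error density

**Proposition 1** *Suppose that Assumption E holds. Let $v$ be inverse gamma, and let $G'$ be an independent symmetrized Dirichlet process whose base measure has full support. Then P.1 holds in either of the following cases.*

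(a) *$G=G'$ and $\mathrm E\varepsilon_1^2<\infty$.*

(b) *$G=(1-w)G'+w\,\mathrm{Cauchy}$, with $w$ independent and uniform on $(0,1)$, and $\mathrm E\log(1+|\varepsilon_1|)<\infty$.*

*Proof* If $\pi(v)\propto v^{-a-1}e^{-b/v}$, then $(\log\pi)'\ge-(a+1)^2/(4b)$, which gives $\lambda$. Since $\kappa_s\le\log f_{2s}$, Lemma 1(c) gives $\mathrm{KL}(f_0,f_v)\le vI/4$ for small $v$.

Let $v_k\to v>0$, and let $G_k'$ tend weakly to the law of $\varepsilon_1$. Then $g_k=\phi_{v_k}*G_k'\to f_v$ pointwise, and $\log(f_v/g_k)(y)\le C(1+y^2)$. In case (a), Fatou's lemma gives $\limsup\mathrm{KL}(f_0,g_k)\le vI/4$. Hence the divergence is below $vI/2$ on a neighborhood of the limit pair, and this neighborhood has positive prior mass.

In case (b), restrict $w$ to $[w_0,2w_0]$. The dominating function becomes $C\log(2+|y|)$, and the upper limit increases by at most $-\log(1-2w_0)$. Take $v$ and $w_0$ small. □

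### 5.2 Priors for the regression function

Let $Q$ have a density on $[0,1]^d$ that is bounded away from zero and infinity, and let $\eta_0$ be $\beta$-Hölder. Let $\{e_{lk}\}$ be a boundary corrected orthonormal wavelet basis of regularity greater than $\beta$ (Cohen et al. 1993).

The approximation space $V_l$ has dimension $J_l\asymp2^{ld}$, and projection on it approximates $\eta_0$ uniformly within $C2^{-l\beta}$. It has an orthonormal basis of scaling functions in which the supremum norm is at most $C\sqrt{J_l}$ times the largest absolute coefficient.

Consider the ball $\mathcal B$ of radius $\rho$ in $V_l$. Round these coefficients toward zero on a grid of mesh $cx\rho/\sqrt{J_l}$. This produces integer vectors whose squared Euclidean norm, and hence whose $\ell^1$ norm, is at most $p=\lfloor CJ_l/x^2\rfloor$. There are at most $\binom{2J_l+p}{p}$ of them. Therefore

$$\log N(x\rho,\mathcal B)\le CJ_l\min(1,x^{-2})(1+|\log x|)\,1\{x\le C\sqrt{J_l}\}. \tag{24}$$

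*Example 1 (unknown smoothness).* We use a random series prior of the kind studied by Shen and Ghosal (2015). Draw $l$ with probability proportional to $\exp(-J_ll^4)$, and give $\eta\in V_l$ independent standard normal coefficients. Condition on $\|\eta\|_\infty\le M$, where $M>\|\eta_0\|_\infty$. Let $\tau_n$ be a large multiple of $(\log^4n/n)^{\beta/(2\beta+d)}$.

Take $\Theta_{n,K}=V_l\cap\{\|\eta\|_\infty\le M\}$, for the largest $l$ with $J_ll^4\le K$. Its complement has prior mass at most $Ce^{-K}$. For $K\ge n\tau_n^2$, the projection of $\eta_0$ on $V_l$ is uniformly within $\tau_n/2$ of $\eta_0$. Thus $H(K,\rho)$ lies in a translate of a ball of radius $C\rho$ in $V_l$, with center uniformly within $\rho$ of zero.

Since $1+\log x\le Cl$ for $1\le x\le C\sqrt{J_l}$, (24) gives (1). At $K=n\tau_n^2$, the prior mass in P.2 is at least $\exp(-J_ll^4-CJ_l\log n)\ge e^{-Cn\tau_n^2}$. So Theorem 1 applies for every $\beta>0$ below the regularity of the basis.

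*Example 2 (exact rate and constant).* Let $\beta>d$. As in Giné and Nickl (2011), take

$$\eta=\sum_{l,k}2^{-l(\beta+d/2)}\theta_{lk}e_{lk},$$

with $\theta_{lk}$ independent and uniform on $[-B,B]$. Choose $B$ so that $\eta_0$ is in the support. This prior is log-concave, and its support, which we take as $\Theta_{n,K}$, is convex and uniformly bounded. Let $\tau_n$ be a large multiple of $n^{-\beta/(2\beta+d)}$.

Choose $l_n$ with $2^{l_n}\asymp n^{1/(2\beta+d)}$. The probability of matching all coefficients of $\eta_0$ up to level $l_n$ within $n^{-1/2}$ is at least

$$\exp\Big\{-C\sum_{l\le l_n}2^{ld}(1+l_n-l)\Big\}\ge e^{-Cn\tau_n^2},$$

which gives P.2.

For (1) we may assume $x\rho\le2M$. Truncate the series at a level $l$ with $2^{-l\beta}\le cx\rho$ and $J_l\le C(x\rho)^{-d/\beta}\le CKx^{-d/\beta}$. Then (24) gives (1) for any $\gamma\in(d/\beta,1)$. Since $n\tau_n^4\to0$, both theorems and Corollary 1 apply.

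The radius $\hat\rho_n$ is of exact order $\tau_n$. Indeed, comparing volumes at a level where $2^{-l\beta}$ is a large multiple of $\delta\tau_n$ gives $\Pi_\eta(\|h\|\le\delta\tau_n)\le\exp(-c\delta^{-d/\beta}n\tau_n^2)$. For small $\delta$, Markov's inequality and the denominator bound of Sect. 4.1.5 show that this ball has oracle posterior mass tending to zero. Hence, under the posterior with unknown error density,

$$\|\eta-\eta_0\|/\hat\rho_n\to1\quad\text{in probability}.$$

## 6 Conclusions

We have shown that a normal mixture prior on a symmetric error density lets the posterior of a regression function match the oracle posterior in its rate and, when $n\tau_n^4\to0$, in its large deviations. Of the mixing distribution we required only Schwartz's support condition. The prior on the kernel variance does the remaining work, through the inequality $T_bm\le e^{\lambda b}m$.

The results hold in probability, for random covariates and uniformly bounded regression functions, and (1) is stronger than the entropy condition needed with known Gaussian errors. Theorem 2 concerns nonrandom sets. It determines the loss of a posterior draw, but it does not establish the efficiency of the posterior mean or the coverage of credible sets. We also leave open the case of asymmetric errors with median zero, since both the chaining argument and the tests use sign invariance.

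## References

Amewou-Atisso, M., Ghosal, S., Ghosh, J. K., Ramamoorthi, R. V. (2003). Posterior consistency for semiparametric regression problems. *Bernoulli*, *9*, 291–312.

Barron, A. R. (1986). Entropy and the central limit theorem. *The Annals of Probability*, *14*, 336–342.

Bickel, P. J. (1982). On adaptive estimation. *The Annals of Statistics*, *10*, 647–671.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik*, *12*, 239–252.

Chae, M., Kim, Y., Kleijn, B. J. K. (2019). The semi-parametric Bernstein-von Mises theorem for regression models with symmetric errors. *Statistica Sinica*, *29*, 1465–1487.

Chae, M., Lin, L., Dunson, D. B. (2019). Bayesian sparse linear regression with unknown symmetric error. *Information and Inference*, *8*, 621–653.

Choi, T. (2009). Asymptotic properties of posterior distributions in nonparametric regression with non-Gaussian errors. *Annals of the Institute of Statistical Mathematics*, *61*, 835–859.

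Cohen, A., Daubechies, I., Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis*, *1*, 54–81.

Diaconis, P., Freedman, D. (1986). On inconsistent Bayes estimates of location. *The Annals of Statistics*, *14*, 68–87.

Ghosal, S., Ghosh, J. K., van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *The Annals of Statistics*, *28*, 500–531.

Giné, E., Nickl, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *The Annals of Statistics*, *39*, 2883–2911.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*, *97*, 1061–1083.

Hájek, J. (1961). Some extensions of the Wald-Wolfowitz-Noether theorem. *The Annals of Mathematical Statistics*, *32*, 506–523.

Lee, K., Chae, M., Lin, L. (2021). Bayesian high-dimensional semi-parametric inference beyond sub-Gaussian errors. *Journal of the Korean Statistical Society*, *50*, 511–527. Numbering follows arXiv:2008.13174.

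Linton, O., Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory*, *23*, 371–413.

Maurey, B. (1991). Some deviation inequalities. *Geometric and Functional Analysis*, *1*, 188–197.

Pati, D., Dunson, D. B. (2014). Bayesian nonparametric regression with varying residual density. *Annals of the Institute of Statistical Mathematics*, *66*, 1–31.

Russo, D., Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proceedings of Machine Learning Research*, *51*, 1232–1240.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, *4*, 10–26.

Shen, W., Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. *Scandinavian Journal of Statistics*, *42*, 1194–1213.

Stein, C. (1956). Efficient nonparametric testing and estimation. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, *1*, 187–195.

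Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, *9*, 1135–1151.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *The Annals of Statistics*, *3*, 267–284.
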